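# The Price of the Diagonal: Order-Optimal Sample Sizes for Finding the Leaders in Large-Scale Network AutoRegressive Models with Martingale Difference Innovations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The TriSNAR estimator of Trimborn, Chen and Chen identifies the leading nodes of a network autoregression as the number of periods T tends to infinity. We ask how small T can be when the number of nodes d grows. We consider uniformly stable networks with bounded coefficients, a fixed lag order and a bounded number of leaders. The innovations are martingale differences with bounded fourth moments and, in every direction, bounded conditional variance and density. Suppose every active column has squared off-diagonal norm at least κ, where $\sqrt d\,e^{2\sqrt{\log d}}\le\kappa\le d/400$. We prove that the necessary and sufficient number of periods is of order $\sqrt{\log d}+\log(d/\kappa)$. The obstacle is the unknown own-lag coefficients: if they are known and $\kappa\ge d^{1/2+\nu}$ for a fixed ν > 0, a bounded T suffices. We also give a Gaussian example in which least squares prefers a false leader whenever $T\to\infty$ and $T=o(\sqrt{d/\kappa})$.

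**Keywords:** High-Dimensions, Structure Detection, Minimax Lower Bound, Incidental Parameters

**JEL classification:** C23, C32, C52, C55

## 1 Introduction

When many markets move together, investors and regulators want to know which ones move first. Leadership changes over time, so the relevant sample may be short even when the number of series is large. It is therefore useful to know how far a wide cross-section can replace a long history.

Trimborn et al. (2020) study leadership in a Network AutoRegressive (NAR) model. Their estimator, TriSNAR, regularizes lags, columns and individual parameters. An active column marks a leader, and the own-lag coefficients on the diagonal form a separate group. Their theory treats a fixed network with $T\to\infty$. High-dimensional guarantees for sparse vector autoregressions require T to be at least of order log d (Basu and Michailidis, 2015; Kock and Callot, 2015). The same order governs support recovery for a fixed number of regressions with common regressors (Obozinski et al., 2011; Jin and Rao, 2011). Methods for detecting dominant units in panels also use long samples (Brownlees and Mesters, 2021; Kapetanios et al., 2021).

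In short samples the diagonal creates an incidental parameter problem (Nickell, 1981). If innovations are only assumed to be unpredictable, even the mean of heterogeneous autoregressive coefficients need not be identified for fixed T (Chamberlain, 2022; see also Arellano and Honoré, 2001; Lee, 2025). Identification results use further restrictions (Pesaran and Yang, 2024; Tang and Yu, 2026). To our knowledge, the cost of this ambiguity for network recovery has not been determined.

We determine it up to constants, for the class defined in Section 2. Finding leaders of squared column norm κ takes order $\sqrt{\log d}+\log(d/\kappa)$ periods. When κ is proportional to d, this is $\sqrt{\log d}$: less than the usual log d, but unbounded.

The lower bound rests on a quantitative form of Chamberlain's phenomenon. Heterogeneous autoregressions can imitate *every* exponentially small, mean-preserving change in the cross-sectional distribution of paths. The upper bound combines the decorrelation recursion of Deshpande et al. (2018) with an out-of-sample test. In both arguments we view candidate paths as codewords, as Jin and Rao (2011) do for regression.

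Our class differs from that of Trimborn et al. (2020) in two main respects. It requires well-conditioned innovations with densities. It also relaxes serial independence to the martingale difference property, which allows conditional heteroskedasticity. The upper bound covers the i.i.d. members of the class. The lower bound uses the relaxation, and we do not claim it for i.i.d. innovations.

Section 2 gives the model, the estimator and the bounds. Section 3 treats two benchmarks, and Section 4 concludes. All proofs are in the Appendix.

## 2 Leaders in Large-Scale Network AutoRegressive Models

We observe $Y_{1-p},\dots,Y_T\in\mathbb R^d$ from

$$Y_t=A_0+\sum_{k=1}^pA_kY_{t-k}+\epsilon_t. \tag{1}$$

The *group* $(k,j)$ is column j of $A_k$ without its diagonal entry. It is *active* if it is nonzero. Node j is a *leader* if one of its groups is active, and L is the set of leaders. We write $|\cdot|$ for the Euclidean norm and $\mathcal F_t=\sigma(Y_s:s\le t)$.

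Fix $p,g\ge1$, $M\ge3$ and $\varrho\in[1/2,1)$. Let $\mathcal N(d,\kappa)$ be the class of stationary ergodic processes (1) with the following properties.

- **(A1)** All entries of $A_0,\dots,A_p$ are at most M in absolute value, and $\det(I-\sum_{k\ge1}A_kz^k)\ne0$ for $|z|<1/\varrho$.
- **(A2)** There are at most g leaders. Every active group has squared norm at least κ.
- **(A3)** Almost surely, for every unit vector u, the law of $u^\top\epsilon_t$ given $\mathcal F_{t-1}$ has mean zero, variance at most M and a density bounded by M. Also $\mathrm E\epsilon_{t,i}^4\le M$ for all i.

For suitable M, (A3) covers i.i.d. Gaussian innovations whose covariance eigenvalues are bounded away from zero and infinity. Individual nonzero coefficients may be arbitrarily small, and different groups may be collinear.

All limits are as $d\to\infty$. In this section we assume

$$\sqrt d\,e^{2\sqrt{\log d}}\le\kappa\le d/400,\qquad\text{and put}\qquad\tau=\sqrt{\log d}+\log(d/\kappa). \tag{2}$$

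### 2.1 Estimator and Asymptotic Properties

Split the first 4n periods into consecutive blocks $I_1,\dots,I_4$ of length n. Consider a candidate set J of at most g nodes. For $i\notin J$, let $z_{t,i}$ list the constant 1 and the values $Y_{t-k,j}$ for $j\in J\cup\{i\}$ and $1\le k\le p$.

On each of the blocks $I_1$ and $I_2$, start from the identity matrix G and compute

$$w_{t,i}=\frac{G_{t-1,i}z_{t,i}}{1+|z_{t,i}|^2},\qquad G_{t,i}=G_{t-1,i}-w_{t,i}z_{t,i}^\top,\qquad\hat\theta_i^{(b)}=\sum_{t\in I_b}w_{t,i}Y_{t,i}. \tag{3}$$

These estimates are noisy. For J = L, however, their errors are martingale sums up to an exponentially small remainder, so they average out across nodes.

For a group $\gamma=(k,j)$ with $j\in J$, a subscript γ denotes the coefficient of $Y_{t-k,j}$. Define a strength estimate and a pooled forecast error by

$$K(J,\gamma)=\sum_{i\notin J}\hat\theta^{(1)}_{i\gamma}\hat\theta^{(2)}_{i\gamma},\qquad R_t(J,\gamma)=\sum_{i\notin J}\hat\theta^{(1)}_{i\gamma}\big(Y_{t,i}-z_{t,i}^\top\hat\theta_i^{(2)}\big). \tag{4}$$

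Block $I_3$ is left unused so that transients decay. With $\delta=e^{-\sqrt{\log d}}$, we declare j a leader if, for some $J\ni j$ and some $\gamma=(k,j)$,

$$\max_{t\in I_4}|R_t(J,\gamma)|<\delta\,|K(J,\gamma)|. \tag{5}$$

Call the resulting set $\hat L$. A group γ of a node in $\hat L$ is declared active if $K(\hat L,\gamma)\ge\kappa/2$.

**Theorem 1.** *Assume (2). There is $C_*=C_*(p,g,M,\varrho)$ such that the following holds for $n=\lceil C_*\tau\rceil$ and $T\ge4n$. The estimator returns exactly the leaders and the active groups with probability tending to 1, uniformly over $\mathcal N(d,\kappa)$.*

In particular, it finds the lags that carry network effects. We make no claim about individual entries.

The converse starts from the following lemma. Integrals over $[-1,1]$ and its powers are taken under the uniform probability measure. Let

$$\Theta=\{(\rho,\mu):\ \rho=l/(25N),\ l=0,\dots,N,\ \mu=\pm1/20\},$$

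and put $m_\theta(y)=\mu+\rho(y-\mu)$ for $\theta=(\rho,\mu)$.

**Lemma 1.** *Let r be a bounded measurable function on $[-1,1]^N$ with $\int r=0$ and $\int y_tr=0$ for all t. There are functions $D_\theta$, $\theta\in\Theta$, depending linearly on r, such that*

1. *$\sum_\theta D_\theta=r$ and $\|D_\theta\|_\infty\le C_0^N\|r\|_\infty$, where $C_0$ is absolute;*
2. *$\int D_\theta=\int y_1D_\theta=0$;*
3. *$\int(y_t-m_\theta(y_{t-1}))D_\theta\,dy_t\cdots dy_N=0$ for $2\le t\le N$ and all $y_1,\dots,y_{t-1}$.*

Adding a small multiple of $D_\theta$ to the path density of an autoregression of type θ therefore leaves its conditional means unchanged. Across types, these additions sum to the prescribed r.

**Theorem 2.** *Assume (2). There is an absolute constant C such that every estimator $\tilde L$ satisfies*

$$\sup_{\mathcal N(d,\kappa)}\mathrm P(\tilde L\ne L)\ge1-C\,T/\tau-o(1).$$

*This remains true for the subclass with one leader, one active lag, and bounded innovations whose conditional covariance is diagonal with entries $1/3+o(1)$.*

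The two theorems show that the minimal sample size is of order τ. Informally, T periods reveal each value of a leader to precision $(d/\kappa)e^{-cT}$ and no better. A false path matches with probability about this precision to the power T, and that probability must be below 1/d.

### 2.2 Algorithm

1. For every J with $1\le|J|\le g$, run (3) for all $i\notin J$ and compute (4).
2. Collect in $\hat L$ the nodes that pass (5). If there are more than g, report failure.
3. Return the groups γ of nodes in $\hat L$ with $K(\hat L,\gamma)\ge\kappa/2$.

For fixed p and g, this takes $O(nd^{g+1})$ operations.

## 3 Two Benchmarks

### 3.1 A known diagonal

The growth of the sample size disappears once the diagonal is given.

**Proposition 1.** *Fix ν > 0 and let $\kappa\ge d^{1/2+\nu}$. If all $A_{k;ii}$ are known, a sample size $T=T(\nu,p,g)$ independent of d suffices to recover the active groups with probability tending to 1, uniformly over $\mathcal N(d,\kappa)$.*

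### 3.2 Least squares

TriSNAR penalizes a least squares loss. For p = 1, let RSS(j) be the minimum of $\sum_{t=1}^T|Y_t-AY_{t-1}|^2$ over matrices supported on the diagonal and column j. Take i.i.d. $N(0,I_d)$ innovations, $a^2=\kappa/(d-2)$, and

$$Y_{t,1}=\tfrac12Y_{t-1,1}+\epsilon_{t,1},\qquad Y_{t,2}=\tfrac12Y_{t-1,2}+Y_{t-1,1}+\epsilon_{t,2},$$
$$Y_{t,i}=aY_{t-1,1}+\epsilon_{t,i}\quad(i\ge3).$$

This network lies in $\mathcal N(d,\kappa)$, and node 1 is its only leader.

**Proposition 2.** *If $\kappa\ge1$, $T\to\infty$ and $T=o(\sqrt{d/\kappa})$, then $\mathrm P\{\mathrm{RSS}(2)<\mathrm{RSS}(1)\}\to1$.*

For $\kappa=d^{3/4}$, least squares thus selects a false leader for every diverging $T=o(d^{1/8})$, while Theorem 1 needs $O(\log d)$ periods. The proposition concerns selection among unshrunk groups. It does not cover every tuning of the individual layer of TriSNAR.

## 4 Conclusion

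Under (A1)–(A3) and (2), consistent leader selection is possible with order $\sqrt{\log d}+\log(d/\kappa)$ periods and impossible with a smaller order. The limit comes from heterogeneous own-lag dynamics combined with serial dependence in the innovation distributions. It persists when conditional variances are asymptotically constant. We have not optimized the constants. Strong common factors in the innovations, and the optimal sample size under serial independence, are outside these results.

## I Proof Appendix

### I.1 Proof of Theorem 1

Here c, C > 0 depend only on $p,g,M,\varrho$ and may change from line to line.

For $i\notin L$, the nodes $L\cup\{i\}$ form an autonomous system. Its determinant and the own-lag polynomial of i both divide the determinant in (A1). Their companion matrices have bounded size, bounded entries and spectral radius at most ϱ, so their mth powers have norm at most $Ce^{-cm}$. It follows that all coordinates of $Y_t$ have fourth moment at most C. For predictable vectors $h_s$, (A3) gives

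$$\mathrm E\Big(\sum_sh_s^\top\epsilon_s\Big)^2\le M\sum_s\mathrm E|h_s|^2. \tag{6}$$

**Step 1: anti-concentration.** Let $\xi\in\mathbb R$ and $v_0,\dots,v_p\in\mathbb R^d$ be $\mathcal F_{t-p-1}$-measurable. Define σ in either of two ways:

(a) $\sigma=|v_{k,j}|$ for some k and some $j\notin L$;

(b) $\sigma=\max_k|v_k|$, when all $v_k$ are supported on $L\cup\{i\}$.

We claim that, with $\beta=4^{-p}$, on $\{\sigma>0\}$ and for every x > 0,

$$\mathrm P\Big(\Big|\xi+\sum_{k=0}^pv_k^\top Y_{t-k}\Big|\le x\sigma\ \Big|\ \mathcal F_{t-p-1}\Big)\le Cx^\beta. \tag{7}$$

By (1), the sum equals $\sum_{l=0}^pu_l^\top\epsilon_{t-l}$ plus an $\mathcal F_{t-p-1}$-measurable term, where

$$v_k=u_k-\sum_{l=1}^kA_l^\top u_{k-l}.$$

In case (a), $(A_l^\top u)_j=A_{l;jj}u_j$. In case (b), all $u_l$ are supported on $L\cup\{i\}$. Either way, $\max_l|u_l|\ge c\sigma$.

Rescale so that $\max_l|u_l|=1$, take a tolerance x < 1, and induct on the number of terms. For one term the probability is at most 2Mx. If $|u_0|\ge x^{1/2}$, conditioning on $\mathcal F_{t-1}$ gives the bound $2Mx^{1/2}$. Otherwise $|u_0^\top\epsilon_t|\le x^{1/4}$ except with probability $Mx^{1/2}$, and the induction hypothesis applies to the other terms with tolerance $2x^{1/4}$. This proves (7).

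**Step 2: non-leaders fail the test.** Fix J and $\gamma=(k,j)$ with $j\in J\setminus L$. The statistic $R_t(J,\gamma)$ is affine in $Y_t,\dots,Y_{t-p}$, with $\mathcal F_{2n}$-measurable coefficients. Its coefficient on $Y_{t-k,j}$ is exactly $-K(J,\gamma)$. Apply case (a) of (7) successively at times in $I_4$ spaced p + 1 apart. A union bound gives

$$\mathrm P(\hat L\not\subseteq L)\le Cd^g(C\delta^\beta)^{\lfloor n/(p+1)\rfloor}. \tag{8}$$

Since $n\ge C_*\sqrt{\log d}$, this tends to zero when $C_*$ is large.

**Step 3: contraction.** From now on J = L. Fix $i\notin L$ and drop this index. Let $v\ne0$ be $\mathcal F_t$-measurable, $s=t+p+1$, $H\ge1$ and $x\le1/2$. If $|v^\top z_s|\le x|v|$ and $|z_s|\le H$, the non-intercept part of v has norm at least $|v|/(4H)$. Case (b) of (7) therefore gives

$$\mathrm P(|v^\top z_s|\le x|v|,\ |z_s|\le H\mid\mathcal F_t)\le C(Hx)^\beta. \tag{9}$$

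Let $v_t$ be a row of $G_t$, and put $e_t=|v_{t-1}^\top z_t|/\sqrt{1+|z_t|^2}$. By (3),

$$|v_t|^2\le|v_{t-1}|^2-e_t^2,\qquad|v_t-v_{t-1}|\le e_t.$$

Put $V_t=|z_{t+1}|^2$. By stability and (A3), there are constants $h\ge p+1$ and $C'$ such that

$$\mathrm E(V_{t+h}\mid\mathcal F_t)\le V_t/4+C',\qquad \mathrm E(|z_s|^2\mid\mathcal F_t)\le C(V_t+1).$$

Suppose $V_t<4C'$. By Markov's inequality and (9), there are constants H and x for which $|z_s|\le H$ and $|v_t^\top z_s|\ge x|v_t|$ hold together with conditional probability at least 1/2. On that event,

$$x|v_t|\le|v_{s-1}^\top z_s|+H|v_{s-1}-v_t|\le2H\sum_{u=t+1}^se_u.$$

Hence $\mathrm E(|v_{t+h}|^2\mid\mathcal F_t)\le(1-c_1)|v_t|^2$ for a constant $c_1>0$.

Following the weighting in Hairer and Mattingly (2011), set $\Phi_t=|v_t|^2(1+\lambda V_t)$ with $\lambda=c_1/(4C')$. Since $|v_t|$ is nonincreasing,

$$\mathrm E(\Phi_{t+h}\mid\mathcal F_t)\le\begin{cases}(1-c_1/2)|v_t|^2,&V_t<4C',\\(1+\lambda V_t/2)|v_t|^2,&V_t\ge4C'.\end{cases}$$

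Both bounds are at most $(1-c)\Phi_t$. The final matrix $G_i^{(b)}$ of block b thus satisfies

$$\mathrm E\|G_i^{(b)}\|_F^2\le Ce^{-cn}. \tag{10}$$

**Step 4: leaders pass the test.** For $i\notin L$ we have $Y_{t,i}=\theta_i^\top z_{t,i}+\epsilon_{t,i}$ with $|\theta_i|\le C$. Telescoping (3) gives

$$\hat\theta_i^{(b)}=\theta_i+\xi_i^{(b)}-G_i^{(b)}\theta_i,\qquad\xi_i^{(b)}=\sum_{s\in I_b}w_{s,i}\epsilon_{s,i}.$$

The weights are predictable and have norm at most 1/2. Put $\alpha_i=\hat\theta_{i\gamma}^{(1)}$. Both $\alpha_i$ and $\xi_i^{(b)}$ have $L^4$ norm at most Cn. For $t\in I_4$,

$$R_t=\sum_i\alpha_i\epsilon_{t,i}+\sum_i\alpha_iz_{t,i}^\top G_i^{(2)}\theta_i-\sum_i\alpha_iz_{t,i}^\top\xi_i^{(2)}.$$

By (6), the first sum has $L^1$ norm at most $Cn\sqrt d$. By (10) and Hölder's inequality, the second has $L^1$ norm at most $Cnde^{-cn}$.

For the third sum, solve the own-lag recursion of node i forward from time 2n:

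$$z_{t,i}=\Gamma_{t,i}X+\sum_{2n<s<t}\psi_{t,s,i}\epsilon_{s,i}+z'_{t,i}.$$

Here X lists 1 and the leaders' values in periods 1 to 4n. The arrays Γ and ψ are deterministic with bounded entries, and $|z'_{t,i}|\le Ce^{-cn}|z_{2n+1,i}|$. We bound the three contributions in $L^1$.

- Each of the O(n) coordinates $X_l$ multiplies $\sum_{s\in I_2}\sum_i\alpha_i(\Gamma_{t,i}^\top w_{s,i})_l\,\epsilon_{s,i}$. By (6) and Cauchy–Schwarz, the total is at most $Cn^3\sqrt d$.
- The innovations after time 2n have $\mathcal F_{2n}$-measurable coefficients. By (6), they contribute at most $Cn^3\sqrt d$.
- The transients $z'_{t,i}$ contribute at most $Cn^2de^{-cn}$.

Similarly,

$$K(L,\gamma)-\sum_{i\notin L}\theta_{i\gamma}^2=\sum_i\theta_{i\gamma}(\xi_i^{(1)}-G_i^{(1)}\theta_i)_\gamma+\sum_i\alpha_i(\xi_i^{(2)}-G_i^{(2)}\theta_i)_\gamma$$

is controlled by (6) and (10). Altogether,

$$\mathrm E\max_{t\in I_4}|R_t|+\mathrm E\Big|K(L,\gamma)-\sum_{i\notin L}\theta_{i\gamma}^2\Big|\le Cn^4(\sqrt d+de^{-cn}).$$

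For large $C_*$, (2) makes the right side $O(\kappa\delta^2\log^4d)=o(\kappa\delta)$. The sum $\sum_{i\notin L}\theta_{i\gamma}^2$ is zero for inactive γ and at least $\kappa-gM^2$ for active γ. So, with probability tending to 1, every leader passes (5) and the threshold κ/2 classifies its groups correctly. Together with (8), this proves the theorem. ∎

### I.2 Proof of Lemma 1

We first work with linear functionals on polynomials in the parameters. We pass to the grid Θ only at the end, so that the exponential cost of interpolation is paid once.

Let $\mathcal A$ be the algebra of functions of $(\rho,\mu)\in\mathbb R\times\{\pm1/20\}$ with basis $\rho^j,\mu\rho^j$, $j\ge0$. The norm of a linear functional on $\mathcal A$ is the supremum of its absolute values on this basis. For $|y|\le1$, define elements of $\mathcal A$ by

$$m(y)=\mu+\rho(y-\mu),\qquad F_j(y)=\mu+\rho^j(y-\mu).$$

Then $F_j(m(y))=F_{j+1}(y)$. Composing a functional with multiplication by m(y) increases its norm by a factor of at most 3. Put

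$$\varphi(y)=\tfrac{15}4(3y^2-1),\qquad\text{so that}\quad\int\varphi=\int y\varphi=0,\quad\int y^2\varphi=1.$$

Let $r_t$ and $r_{t,j}$ be the integrals of r and $y_{t+j}r$ over $y_{t+1},\dots,y_N$. We construct functionals $\Lambda_t$, depending on $y_1,\dots,y_t$, such that

$$\Lambda_t[1]=r_t,\qquad\Lambda_t[F_j(y_t)]=r_{t,j}\quad(1\le j\le N-t). \tag{11}$$

With $y_0=0$, the choice $\Lambda_0=0$ satisfies (11) by the assumptions on r.

Given $\Lambda_{t-1}$, put $\Lambda^\circ[f]=\Lambda_{t-1}[(1+3y_tm(y_{t-1}))f]$. Regard the defects

$$e_0=r_t-\Lambda^\circ[1],\qquad e_j=r_{t,j}-\Lambda^\circ[F_j(y_t)]$$

as functions of $y=y_t$. Since $F_j$ is affine in y, (11) at time t − 1 gives

$$\int e_0=\int ye_0=0,\qquad\int e_j=r_{t-1,j+1}-\Lambda_{t-1}[F_{j+1}(y_{t-1})]=0.$$

Let $s_j=\int ye_j$. Define a functional $\Delta_t$ by

$$\Delta_t[1]=e_0,\qquad\Delta_t[\rho^j]=s_j\varphi(y),\qquad\Delta_t[\mu\rho^j]=s_jy\varphi(y)-e_j\quad(1\le j\le N-t),$$

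and by zero on all other basis elements, including μ. Every $\Delta_t[f]$ is orthogonal to 1 and $y_t$. Moreover,

$$\Delta_t[F_j(y)]=y\Delta_t[\rho^j]-\Delta_t[\mu\rho^j]=e_j.$$

Hence $\Lambda_t=\Lambda^\circ+\Delta_t$ satisfies (11). The definitions give $\|\Lambda_t\|+\|\Delta_t\|\le C(\|\Lambda_{t-1}\|+\|r\|_\infty)$ with C absolute. After enlarging C, $\|\Delta_t\|\le C^N\|r\|_\infty$ for all t. Unrolling the recursion yields

$$r=\Lambda_N[1]=\sum_{s=1}^N\Delta_s\Big[\prod_{t>s}(1+3y_tm(y_{t-1}))\Big]. \tag{12}$$

Let $\ell_\theta\in\mathcal A$ be the Lagrange basis on Θ, of degree N in ρ. At the lth grid point, the absolute values of its coefficients sum to at most $11(26N)^N/(l!(N-l)!)\le C^N$. Define

$$D_\theta=\sum_{s=1}^N\Delta_s[\ell_\theta]\prod_{t>s}(1+3y_tm_\theta(y_{t-1})).$$

The products in (12) have degree at most N in ρ, so interpolation is exact. This proves assertion 1.

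For assertions 2 and 3, consider the sth summand and integrate from $y_N$ downwards. If t > s, the factor $1+3y_tm_\theta(y_{t-1})$ has mass 1 and mean $m_\theta(y_{t-1})$. If t ≤ s, the integral vanishes because $\Delta_s[\ell_\theta]$ is orthogonal to 1 and $y_s$. Every step is linear in r. ∎

### I.3 Proof of Theorem 2

Let $N=\lfloor c\tau\rfloor$, where c is a small absolute constant chosen at the end. Densities are relative to the uniform probability measure unless stated otherwise. For $|m|\le1/10$,

$$q(y\mid m)=1+3my+m^2\varphi(y)$$

is a density with values in $[1/2,3/2]$, mean m and variance 1/3. Note that $|m_\theta(y)|\le1/10$.

Consider the products $\prod_{t=1}^N\chi_t(y_t)$ with $\chi_t\in\{1,y,\varphi\}$. Omit the constant and the N functions $y_t$, and call the remaining products $\psi_I$. For $\zeta_I\in[-\eta,\eta]$, the function $r_\zeta=\sum_I\zeta_I\psi_I$ satisfies the assumptions of Lemma 1, and $\|r_\zeta\|_\infty\le10^N\eta$. Take $\eta=C_1^{-N}$, with $C_1$ absolute and so large that the corresponding functions satisfy

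$$|\Theta|\,\|D_{\theta,\zeta}\|_\infty\le(2e)^{-N}. \tag{13}$$

**Step 1: the networks.** Cut time into blocks of length N, with a uniformly random phase. For each block draw an independent common shock ζ with independent uniform coordinates on $[-\eta,\eta]$. Given the phase and the shocks, the nodes draw their next values independently, as follows.

- The *leader* j is i.i.d. uniform on $[-1,1]$.
- A *follower* with loading $a=\pm1/10$ has conditional density $q(\cdot\mid aY_{t-1,j})$.
- A *background node* of type θ that enters a block at value $y_0$ has block density
$$\prod_{t=1}^Nq(y_t\mid m_\theta(y_{t-1}))+|\Theta|D_{\theta,\zeta}(y).$$

By (13), the last expression is within a factor $1\pm e^{-N}$ of its first term. By Lemma 1, it is a density whose conditional means are exactly $m_\theta(y_{t-1})$. Thus (1) holds, and a background node has own-lag coefficient ρ and intercept $(1-\rho)\mu$.

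Given the past, the phase and the shocks, the innovations have independent centered coordinates bounded by 1.1. Their variances are $1/3+O(e^{-N})$, and their Lebesgue densities are at most 1 for large N. A linear combination, with coefficient vector of norm 1, of independent variables with densities at most 1 has density at most $\sqrt2$ (Rudelson and Vershynin, 2015, Theorem 1.2). Averaging over the phase and shocks preserves these bounds. This gives (A3) and the stated conditional covariance.

The blocks of the network form a Markov chain whose transition density is bounded below. It therefore has a stationary mixing version, and the uniform phase makes $Y_t$ stationary and ergodic. The eigenvalues of $A_1$ lie in $[0,1/25]$, so (A1) holds.

**Step 2: the prior.** Choose j uniformly. Independently make each other node a follower with probability $\pi=200\kappa/d\le1/2$, with a fair sign. Otherwise give it a uniform type in Θ. With probability tending to 1 there are at least 100κ followers, and then (A2) holds. It suffices to bound the probability of guessing j under this prior.

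Except with probability $(T+p)/N$, the sample lies inside one block. Condition on such a phase, label the block $1,\dots,N$, and reveal all of it. Let $X=(Y_{0,j},\dots,Y_{N,j})$. Given j, X and the shocks, the other d − 1 block paths are i.i.d. with density

$$\begin{aligned}f&=(1-\pi)(f_0+r_\zeta)+\frac\pi2\sum_\pm\prod_{t=1}^Nq(y_t\mid\pm X_{t-1}/10)\\&=(1-\pi)f_0+\pi+\sum_I\big\{(1-\pi)\zeta_I+\pi h_I(X)\big\}\psi_I.\end{aligned} \tag{14}$$

Here $f_0$ is the average of $\prod_tq(y_t\mid m_\theta(y_{t-1}))$ over θ and $y_0$, and it depends only on earlier shocks. The terms $y_t$ are absent from the second line because the two signs cancel. Each $h_I$ is an average of products of at most N factors $3aX_{t-1}$ or $(aX_{t-1})^2$. Consequently,

$$|h_I(X)-h_I(X')|\le N\max_t|X_t-X'_t|.$$

Also $f\ge2^{-N-1}$.

**Step 3: rounding the leader.** Divide $[-1,1]$ into $B=\lceil\pi(6C_1)^N\rceil$ equal cells. Round each $X_t$ to the midpoint $\tilde X_t$ of its cell. Let P′ be the experiment in which (14) uses $\tilde X$, while the leader still displays X.

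Given j, X and the earlier shocks, the coefficients in braces in (14) are uniform on a cube of side at least η and dimension at most $3^N$. Rounding shifts each coordinate by at most $\pi N/B$. The joint laws of j and the data in the two experiments therefore differ in total variation by at most

$$\frac{3^N\pi N}{B\eta}\le N2^{-N}.$$

Under P′, condition on $\tilde X$ and the shocks. These are independent of j and determine f. The leader's block path then has density at most $B^N\le2(2B)^Nf$. For every j, the density of the data is thus at most $2(2B)^Nf^{\otimes d}$. The events $\{\tilde L=\{j\}\}$ are disjoint, so averaging over j gives

$$\mathrm P'(\tilde L=\{j\})\le2(2B)^N/d. \tag{15}$$

Now choose c small. If $\log(d/\kappa)\ge\sqrt{\log d}$, then $N\le2c\log(d/\kappa)$. For large d this gives B = 1 and $2^N\le\sqrt d$. Otherwise $N\le2c\sqrt{\log d}$, and $(2B)^N\le(24C_1)^{N^2}\le\sqrt d$. In both cases (15) tends to zero.

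The overall success probability is therefore at most $(T+p)/N+o(1)\le CT/\tau+o(1)$. ∎

### I.4 Proof of Proposition 1

Subtract the known own-lag terms from each response. The remaining regressor vector $z_t$ is common to all $i\notin J$. Replace (3) by ordinary least squares on each block, using a pseudoinverse if necessary. Take $\delta=d^{-\nu/2}$ and a fixed $n\ge(p+1)(gp+1)$.

Step 2 of I.1 is unchanged, and (8) tends to zero if $n=n(\nu,p,g)$ is large.

Now let J = L. In each block select $\dim z_t$ regressors at times spaced p + 1 apart. Apply (9) to a unit vector orthogonal to the previously selected ones. It shows that each regressor's distance from their span is bounded away from zero in probability. The inverse Gram matrices are therefore $O_P(1)$, uniformly over the class. Hence $\hat\theta_i^{(b)}-\theta_i=\sum_{s\in I_b}w_s\epsilon_{s,i}$, where the $w_s$ are $O_P(1)$ and do not depend on i.

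It follows that $R_t$ and $K-\sum_i\theta_{i\gamma}^2$ are combinations, with $O_P(1)$ coefficients, of boundedly many sums

$$\sum_i\theta_{i\gamma}\epsilon_{s,i}\qquad\text{and}\qquad\sum_i\epsilon_{s,i}\epsilon_{s',i}\quad(s<s').$$

By (6), each is $O_P(\sqrt d)=o_P(\kappa\delta)$. The proof ends as in Step 4 of I.1. ∎

### I.5 Proof of Proposition 2

For a unit vector $h\in\mathbb R^T$ and a path $y=(y_0,\dots,y_T)$, put

$$u=\sum h_ty_t,\quad v=\sum h_ty_{t-1},\quad P=\sum y_ty_{t-1},\quad Q=\sum y_{t-1}^2,\quad W=Q-v^2.$$

Adding h to the regression of y on its own lag reduces the residual sum of squares by

$$S(h;y)=u^2+\frac{(P-uv)^2}W-\frac{P^2}Q=u^2+\frac{u^2v^2-2Puv}W+\frac{P^2v^2}{QW}.$$

First let y be standard Gaussian. The orders below hold in every fixed $L^q$ for large T, uniformly in h. We have $u,v=O(1)$ and $P,\,Q-T=O(\sqrt T)$. Since Q and W are chi-squared, $1/Q$ and $1/W$ are $O(1/T)$. In particular, S has bounded fourth moment.

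Remove from y its projection on the two directions that define u and v. The remainder is independent of (u, v), and P and Q change by O(1). Hence $\mathrm EP^2v^2=T+O(\sqrt T)$.

The variable $Z=P/Q-P/T$ has mean zero, as one sees by changing the sign of every second $y_t$. Removing the projection, or replacing Q by W, changes Z by $O(T^{-3/2})$. Hence

$$\mathrm E(Puv/W)=\mathrm E(Puv)/T+O(T^{-3/2}).$$

With $s_k=\sum_th_th_{t+k}$, the Gaussian fourth-moment formula gives $\mathrm EPuv=1+s_2$ and $\mathrm Eu^2v^2=1+2s_1^2$. Therefore

$$\mathrm ES(h;y)=1+\frac{2(s_1^2-s_2)}T+O(T^{-3/2}). \tag{16}$$

Condition on nodes 1 and 2, and let $h^{(1)},h^{(2)}$ be their normalized lagged paths. For node 1, $s_1^2-s_2\to0$ in probability. Node 2 has autocovariances 116/27, 82/27 and 53/27 at lags 0, 1 and 2, so its limit is 36/841. Put $D(y)=S(h^{(2)};y)-S(h^{(1)};y)$, an even function of y.

The other paths are conditionally i.i.d. $N(ax,I)$, where $x=(Y_{-1,1},\dots,Y_{T-1,1})$. Put $b=a^2|x|^2=O_P(\kappa T/d)=o_P(1/T)$. Since D is even, we may symmetrize the sign of a. The symmetrized law has a likelihood ratio with respect to $N(0,I)$ whose second moment is $\cosh b$. By Cauchy–Schwarz, the mean of D changes by $O_P(b)$, and its second moment remains $O_P(1)$.

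The equations of nodes 1 and 2 contribute $O_P(T)$ to each residual sum. By (16) and Chebyshev's inequality,

$$\mathrm{RSS}(1)-\mathrm{RSS}(2)=\frac dT\Big(\frac{72}{841}+o_P(1)\Big)+O_P(\sqrt d+T).$$

Since $T=o(\sqrt d)$, the first term dominates. ∎
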